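# Query complexity of evasion: from convex to curved decision boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who sees only the labels of a classifier can find a nearly minimal adversarial perturbation with polynomially many queries when the target class is convex. Nelson et al. asked whether this remains possible without convexity, and which geometric features of a nonconvex class make the task hard. We answer these questions for the Euclidean cost in terms of the *curvature* of the decision boundary. Let $\rho\le 1/4$ be the product of a bound on the curvature and a bound on the distance to the boundary. For binary classifiers in dimension $d$, we show that finding a perturbation within a factor $1+\varepsilon$ of the global minimum takes
$$\Theta\Big(\sqrt{1+\rho d}\,(1+\rho)^d+d\ln(2/\varepsilon)\Big)$$
queries, plus a doubly logarithmic term if the scale of the perturbation is unknown. We then treat multi-class classifiers, whose boundaries have junctions and many locally minimal perturbations. In both settings, evasion has polynomial query complexity if and only if $\rho=O(\ln d/d)$.

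## 1 Introduction

Deployed classifiers, such as spam filters and online recognition services, often reveal only their decisions. Their security therefore depends on how many queries it takes to find a small adversarial perturbation. Lowd and Meek [10] formalized this as the problem of *near-optimal evasion* and solved it for linear classifiers. Nelson et al. [12] extended the theory to classifiers with a convex class. In a list of open problems [13] (see also [8, Ch. 8]), they asked whether families outside the convex ones can be evaded efficiently, and which characteristics of a nonconvex class, connected or not, determine its query complexity.

In this paper, we approach these questions with an idea that Fawzi, Moosavi-Dezfooli and Frossard [5] developed to study noise. They enclose the decision boundary between two tangent balls, so that its behavior along random directions reduces to a computation on the sphere. We show that the same two balls determine the cost of an *adaptive search*. Our results are the following.

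- For binary classifiers of bounded curvature, we determine the query complexity up to a universal constant, jointly in the dimension, the curvature and the accuracy. Neither class needs to be convex or connected.
- For multi-class classifiers, we give an attack that finds the globally closest boundary, assuming only bounded curvature of the *pairwise* boundaries.
- In both settings, efficient evasion is possible exactly when curvature times distance is $O(\ln d/d)$. Above this threshold, polynomially many queries achieve no approximation factor at all, even if both classes are connected.

Many attacks that use only labels have been proposed since the Boundary Attack [2]. HopSkipJump [4] is shown to approach a stationary point when it is given exact gradients. SurFree [11] searches along circles in random planes, and is analyzed for flat and for convex boundaries. The closest result to ours is the analysis of GeoDA [14], which uses the curvature of [5]. It establishes linear convergence from a boundary point when exact normals are available. With estimated normals, its error bound decays as the inverse square root of the number of queries, so the guarantee is polynomial in $1/\varepsilon$. Efficiency in the sense of [12] requires a bound polynomial in $\ln(1/\varepsilon)$. We obtain the optimal dependence $d\ln(1/\varepsilon)$, and we also determine the cost of finding a suitable starting point. On the side of lower bounds, [12] proves that Euclidean evasion can be exponentially hard when the attacker's own class is convex, with no control on curvature. Głuch and Urbanke [7] bound the cost of attacking a data distribution through the entropy of the learned boundary. Our bounds instead concern a single datapoint, and they match our attack.

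## 2 Definitions and notations

Let $d\ge3$, and let $f:\mathbb R^d\to\mathbb R^L$ be a continuous $L$-class classifier. We place the attacked datapoint at the origin and write $\hat k$ for its estimated label. Define
$$N_k=\{x: f_k(x)\ge f_{\hat k}(x)\}\quad(k\ne\hat k),\qquad N=\bigcup_{k\neq \hat k}N_k,\qquad r=\min_{x\in N}\|x\|.$$
All norms are Euclidean. Points of $N$ are called *fooling*; as in [5], a tie counts as a change of label. For $\alpha>1$, a fooling point is *$\alpha$-optimal* if its norm is at most $\alpha r$.

An *attack* knows a family containing $f$, bounds $0<r_-\le r\le r_+$, and one fooling point $x^-$, which may be far away. A *query* tells it whether a point of its choice is fooling. The *query complexity* is the smallest $q$ such that some randomized attack with at most $q$ queries returns an $\alpha$-optimal point with probability at least $2/3$, for every admissible $f$ and $x^-$.

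We use the abbreviations
$$b(\alpha)=\ln\frac{\alpha^2}{\alpha^2-1},\qquad \lambda=\ln\Big(2+\ln\frac{r_+}{r_-}\Big).$$
For $\varepsilon\in(0,1]$, we have $b(1+\varepsilon)=\Theta(\ln(2/\varepsilon))$. Following [12], a family is *searchable* if its query complexity at $\alpha=1+\varepsilon$ is polynomial in $d$, $\ln(2/\varepsilon)$ and $\lambda$, for all large $d$.

The open ball of center $z$ and radius $R$ is $\mathbb B(z,R)$, and $e_0$ is a fixed unit vector. The constants $c$ and $C$, and those in asymptotic notation, are universal and may change from line to line.

## 3 Evasion of affine classifiers

We begin with the cost that is already present when the boundary is flat.

**Theorem 1.** *For binary affine classifiers and any $\alpha>1$, the query complexity $q$ satisfies*
$$2^{q+1}\ \ge\ \max\Big\{e^{(d-1)b(\alpha)/2},\ \frac{\ln(r_+/r_-)}{\ln(2\alpha)}\Big\}.$$

All proofs are given in the appendix. This one is a standard counting argument, of the kind used in [9, 7], and the result serves as a benchmark. It shows that order $d\ln(2/\varepsilon)$ queries are needed for accuracy $1+\varepsilon$, and order $m$ queries for the factor $\sqrt{d/m}$. The latter is the factor attained by the best perturbation in a random $m$-dimensional subspace [5].

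## 4 Evasion of general classifiers

### 4.1 Decision boundary curvature

Let $\kappa>0$. A closed set $A$ has *tangent balls of radius $1/\kappa$* at $p\in\partial A$ if there is a unit vector $n$, called the normal at $p$, such that
$$\mathbb B(p+n/\kappa,1/\kappa)\subseteq A,\qquad \mathbb B(p-n/\kappa,1/\kappa)\cap A=\emptyset .$$
Requiring this at every boundary point is the curvature bound of [5], and corresponds to Federer's notion of reach [6]. We consider two families.

- $\mathcal F(\kappa)$ consists of the binary classifiers for which $N$ has tangent balls of radius $1/\kappa$ at every boundary point.
- $\mathcal F_L(\kappa)$ consists of the $L$-class classifiers for which each nonempty $N_k$ has such balls at one of its points closest to the origin.

The second condition is much weaker. It allows junctions between classes and imposes no smoothness away from the closest points. We regard $\mathcal F(\kappa)$ as a subfamily of $\mathcal F_L(\kappa)$ by adding classes with $N_k=\emptyset$. Our bounds involve the dimensionless quantities
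$$\rho=\kappa r_+,\qquad \omega(\rho,d)=\sqrt{1+\rho d}\,(1+\rho)^d .$$

### 4.2 Binary and multi-class evasion

The binary case admits a characterization up to constant factors.

**Theorem 2.** *Let $\rho\le1/4$ and $1<\alpha\le\sqrt{d/\ln d}$. The query complexity of $\mathcal F(\kappa)$ is*
$$\Theta\big(\omega(\rho,d)+d\,b(\alpha)+\lambda\big).$$
*The lower bound $\Omega(\omega(\rho,d))$ holds for every $\alpha>1$, even when both classes are connected. If $\|x^-\|\le 3/(4\kappa)$, then $O(d+d\,b(\alpha)+\lambda)$ queries suffice.*

The first term is the cost of hitting, with a random direction, the ball inscribed behind the closest boundary point. The other two are the affine costs of Theorem 1. Curvature thus adds to the complexity rather than multiplying it. Once any fooling point within distance $3/(4\kappa)$ is known, the global minimum is approached as quickly as for a hyperplane.

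The theorem also separates the existence of a perturbation from its discovery. By [5], a random $m$-dimensional subspace typically contains an $O(\sqrt{d/m})$-optimal point when $\rho\le c\,m/d$. Now let $\ln d\le m\le d/2$ and $\lambda=O(m)$. Then $O(m)$ queries find a $\sqrt{d/m}$-optimal point exactly when $\omega(\rho,d)=O(m)$, which requires the much stronger condition $\rho=O(\ln m/d)$.

With several classes, local descent is no longer sufficient. It may converge to the wrong class, and the closest class may be largely hidden behind the others. We therefore maintain a list of candidate directions. The inner ball lets us improve the best candidate, while the outer balls keep the list short.

**Theorem 3.** *Let $\rho\le1/4$ and $\varepsilon\in(0,1]$. There is an attack on $\mathcal F_L(\kappa)$ that returns a $(1+\varepsilon)$-optimal point with probability at least $2/3$, using at most*
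$$(dL)^C\,e^{C\rho d}\,\ln^3(2/\varepsilon)+C\lambda$$
*queries.*

The attack is explicit, and its arithmetic cost is polynomial in the same bound. It never needs to know which wrong label a query receives. The constant $C$ produced by our proof is very large, so the role of this theorem is to locate the following threshold.

**Corollary 1.** *Let $\rho=\rho(d)$, and let $L$ be at most polynomial in $d$. Each of the families $\mathcal F(\kappa)$ and $\mathcal F_L(\kappa)$ is searchable if and only if*
$$\rho=O\Big(\frac{\ln d}{d}\Big).$$
*Otherwise, the query complexity is superpolynomial for every choice of approximation factor $\alpha=\alpha(d)$.*

## 5 Example: kernel classifiers

The problems in [13] also ask whether some family of support vector machines with a known kernel is searchable. Consider a Gaussian kernel score
$$g(x)=a_0+\sum_{i\ge1} a_i\exp\big(-\|x-x_i\|^2/(2\sigma^2)\big),\qquad N=\{g\ge0\}.$$
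Suppose that the sum has norm at most $W$ in the reproducing kernel Hilbert space, and that $\|\nabla g\|\ge G>0$ on $\{g=0\}$. By the reproducing property, second directional derivatives of $g$ are bounded by $\sqrt3\,W/\sigma^2$. At a boundary point $p$, Taylor's formula gives
$$|g(p+y)-\langle\nabla g(p),y\rangle|\le \frac{\sqrt3\,W}{2\sigma^2}\|y\|^2 .$$
Hence the classifier belongs to $\mathcal F(\kappa)$ with $\kappa=\sqrt3\,W/(G\sigma^2)$. These machines are therefore searchable from datapoints within distance $O(\ln d/(\kappa d))$ of the boundary, whatever the number of support vectors. If a fooling point within distance $3/(4\kappa)$ is supplied, the range extends to $1/(4\kappa)$.

## 6 Conclusion

We have shown that bounded curvature can replace convexity in near-optimal Euclidean evasion, and we have determined how much curvature an efficient attack can tolerate. For binary classifiers with $\rho\le1/4$, the upper and lower bounds agree up to a constant. For multi-class classifiers, they identify the same threshold $\ln d/d$, but we have not determined the optimal exponents. Finding these exponents and treating other norms are natural next steps.

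## Appendix

We write $\mathrm{cap}_n(a)=\mathbb P(g_1\ge a)$, where $g$ is uniform on the unit sphere of $\mathbb R^n$. The two published results that we use are stated in Section A.4.

### A.1 Proof of Theorem 1 (affine classifiers)

Once its random choices are fixed, an attack with $q$ queries has at most $2^q$ possible outputs for a given $x^-$.

Choose $M$ so large that $U=\{u:\|u\|=1,\ \langle u,e_0\rangle\ge r_+/M\}$ has spherical measure at least $3/8$. Draw $u$ uniformly from $U$, and take $N=\{x:\langle x,u\rangle\ge r_+\}$ and $x^-=Me_0$. A fixed output $x$ can be $\alpha$-optimal only if $\langle x/\|x\|,u\rangle\ge1/\alpha$. By Lemma 7, this has probability at most $\frac43e^{-(d-1)b(\alpha)/2}$. Hence $\frac23\le 2^q\cdot\frac43e^{-(d-1)b(\alpha)/2}$, which is the first bound.

Next, consider the halfspaces $\{x:\langle x,e_0\rangle\ge r_j\}$ with $r_j=r_-(2\alpha)^j\le r_+$, $j\ge0$, and take $x^-=r_+e_0$. There are $J\ge\ln(r_+/r_-)/\ln(2\alpha)$ of them, and no point is $\alpha$-optimal for two. Thus $2^q\ge 2J/3$. ∎

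### A.2 Proof of Theorem 2 (binary classifiers)

For the upper bounds we may assume $\rho\ge1/(4d)$. Indeed, increasing $\kappa$ to reach this value enlarges the families and changes the bounds only by constants. We then rescale so that $\kappa=1$. Thus, in Lemmas 1–6,
$$r\le r_+=\rho,\qquad \tfrac1{4d}\le\rho\le\tfrac14 .$$
The first lemma expresses the two-ball comparison of [5] through inner products.

**Lemma 1.** *Let $f\in\mathcal F_L(1)$. There are at most $L$ unit vectors $u_k$, one of which we call $u$, such that $ru\in\partial N$ and:*

*(a) $x$ is fooling if $\langle x,u\rangle\ge r+\frac{\|x\|^2-r^2}{2(1+r)}$, and in particular if $\langle x,u\rangle\ge r+\frac12(\|x\|^2-r^2)_+$;*

*(b) every fooling $x$ with $\|x\|<1$ satisfies $\langle x,u_k\rangle\ge r-(\|x\|^2-r^2)$ for some $k$.*

*Proof.* Let $p_k$ be a closest point of $N_k$ with tangent balls, let $u_k$ be the normal there, and put $r_k=\|p_k\|$. The balls $\mathbb B(0,r_k)$ and $\mathbb B(p_k+u_k,1)$ are disjoint, which forces $p_k=r_ku_k$. Let $u=u_k$ for a class with $r_k=r$. The first condition in (a) says that $\|x-(1+r)u\|\le1$, and $N$ is closed.

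For (b), let $x\in N_k$ and $t=\|x\|$, so that $r\le r_k\le t<1$. The outer ball gives $\|x+(1-r_k)u_k\|\ge1$, that is,
$$\langle x,u_k\rangle\ge\frac{1-t^2}{2(1-r_k)}-\frac{1-r_k}2 .$$
The right side increases with $r_k$. At $r_k=r$, it equals $r-\frac{t^2-r^2}{2(1-r)}\ge r-(t^2-r^2)$. ∎

Define $a_\rho=\sqrt{1-(1+\rho)^{-2}}$. Lemma 7 gives
$$\mathrm{cap}_d(a_\rho)=\Theta(1/\omega(\rho,d)).\tag{1}$$

**Lemma 2 (Initialization).** *Let $f\in\mathcal F_L(1)$.*

*(i) With $O(\omega(\rho,d))$ queries, one finds a fooling point of norm $\sqrt{2\rho+\rho^2}\le3/4$ with probability at least $0.95$.*

*(ii) Given a fooling point of norm $T\le3/4$, one finds with $O(\lambda+\ln d)$ queries a fooling point of norm at most $\min(T,150\,dr)$, with probability at least $0.9$.*

*Proof.* (i) Let $T=\sqrt{2\rho+\rho^2}$, and query $Tg$ for independent uniform unit vectors $g$. The first threshold in Lemma 1(a) equals $\frac{T^2-1}{2(1+r)}+\frac{1+r}2$. It increases with $r$, and equals $Ta_\rho$ at $r=\rho$. Each query therefore succeeds with probability at least $\mathrm{cap}_d(a_\rho)$, and we conclude by (1).

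(ii) Let $a=1/(10\sqrt d)$, and draw one uniform unit vector $g$. Call $i\ge0$ *successful* if one of the points $\pm a2^{-i}g$ is fooling. The least $I\ge1$ with $a2^{-I}<r_-$ is unsuccessful. If $0$ is successful, use bisection to find a successful $i$ such that $i+1$ is unsuccessful. This takes $O(1+\ln I)=O(\lambda+\ln d)$ queries. Return the shortest fooling point known.

If $r>a^2/2$, the given point already has norm at most $3/4\le150\,dr$. Suppose that $r\le a^2/2$. The density of $\langle g,u\rangle$ is at most $\sqrt{d/(2\pi)}$, so $|\langle g,u\rangle|\ge a$ with probability at least $0.9$. For $t\in[2r/a,a]$ we have $ta\ge r+t^2/2$, so on this event one of $\pm tg$ is fooling by Lemma 1(a). Hence $0$ is successful and $a2^{-i-1}<2r/a$. The point found has norm less than $40\sqrt d\,r$. ∎

We next recall a classical consequence of having tangent balls everywhere.

**Lemma 3.** *Let $f\in\mathcal F(1)$, let $p\in\partial N$ have normal $n$, and put $v=p-ru$. Then*
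$$\|n-u\|\le\|v\|,\qquad|\langle v,n\rangle|\le\tfrac12\|v\|^2,\qquad|\langle v,u\rangle|\le\tfrac12\|v\|^2 .$$

*Proof.* The inner ball at either of the points $p$, $ru$ is disjoint from the outer ball at the other. Thus $\|v\pm(n+u)\|\ge2$. Averaging the squares gives $\|v\|^2\ge4-\|n+u\|^2=\|n-u\|^2$. Moreover, a boundary point lies in none of the open tangent balls. Hence $\|v\pm n\|\ge1$ and $\|v\pm u\|\ge1$, which are the remaining claims. ∎

We now define one step of the attack. From a fooling point $x$ of norm $t$, draw a uniform unit vector $g\perp x$. For a step size $s>0$, query
$$x'=\frac{w+sg}{\|w+sg\|^2},\qquad w=\frac{x}{t^2}.\tag{2}$$
Then $\|x'\|^{-2}=t^{-2}+s^2$. The point $x'$ lies on a circle with diameter $[0,x]$, so this is the move used by SurFree [11], written in terms of an inversion. The following lemma is the main geometric estimate. It does not require $x$ to be on the boundary, which spares us a line search at every step.

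**Lemma 4.** *Let $f\in\mathcal F(1)$, and let $x$ be fooling with $r<t=\|x\|\le\min(3/4,150\,dr)$. If*
$$s^2\le\frac{t^2-r^2}{4000\,d\,t^2(r+t^2)^2},$$
*then $x'$ is fooling with probability at least $1/12$.*

*Proof.* Let $p$ be a boundary point closest to $x$, with normal $n$, and let $h=\|x-p\|$. The segment $[0,x]$ meets $\partial N$, so $h\le t$. If $h>0$, the ball $\mathbb B(x,h)\subseteq N$ is disjoint from $\mathbb B(p-n,1)$. In all cases, therefore, $x=p+hn$.

Put $z=p+n$ and $A=\|z\|^2-1=\|p\|^2+2\langle p,n\rangle$. The closed unit ball around $z$ lies in $N$, so $A>0$. Expanding $\|x\|^2$ gives
$$t^2=(1-h)\|p\|^2+h(A+h).\tag{3}$$
In particular, $\|p\|^2\le(t^2-h^2)/(1-h)\le t(t+h)\le2t^2$.

Let $v=p-ru$ and $D=r+t^2$. Since $\|p\|^2-r^2=\|v\|^2+2r\langle v,u\rangle$, Lemma 3 yields
$$\tfrac34\|v\|^2\le\|p\|^2-r^2\le\tfrac54\|v\|^2.$$
Thus $\|v\|^2\le\frac83t^2\le\frac32$. Using Lemma 3 and (3) again, we get
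$$A\le2t^2+2r+\|v\|^2\le5D,\qquad t^2-r^2\le\tfrac54\|v\|^2+h(A+h).\tag{4}$$

Let $P$ be the orthogonal projection onto $n^\perp$. Since $\|Pu\|\le\|u-n\|$, we have
$$\|Px\|=\|Pp\|\ge\|Pv\|-r\|Pu\|\ge\|v\|\Big(\sqrt{1-\|v\|^2/4}-\tfrac14\Big)\ge\tfrac12\|v\|.$$
As $z=x+(1-h)n$, the component of $z$ orthogonal to $x$ has norm $(1-h)\|Px\|/t\ge\|v\|/(8t)$. By Lemma 7, with probability at least $1/12$,
$$\langle g,z\rangle\ge\frac{\|v\|}{16\,t\sqrt d}.\tag{5}$$

For any $y\ne0$ and $w_y=y/\|y\|^2$, we have the identity
$$\frac{\|y-z\|^2-1}{\|y\|^2}=1-2\langle w_y,z\rangle+A\|w_y\|^2 .$$
At $y=x$, the left side is $-h(2-h)/t^2\le-h/t^2$. Consequently $\|x'-z\|\le1$, and $x'$ is fooling, as soon as
$$As^2\le2s\langle g,z\rangle+h/t^2.\tag{6}$$

Assume (5). By (4), one of two cases occurs.

- If $\|v\|^2\ge\frac25(t^2-r^2)$, then $s\le\|v\|/(40\,tD\sqrt d)\le2\langle g,z\rangle/A$.
- If $h(A+h)\ge\frac12(t^2-r^2)$, we use $A+h\le5D+150\,dr\le155\,dD$ to obtain $\dfrac h{At^2}\ge\dfrac{t^2-r^2}{1550\,d\,t^2D^2}\ge s^2$.

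Both terms on the right of (6) are nonnegative, so (6) holds in either case. ∎

*Proof of the upper bound in Theorem 2.* Lemma 2 provides a fooling point of norm $t_0\le\min(3/4,150\,dr)$ with $t_0^2\le3\rho$. Starting from it with $s=1/t_0$, we repeat the step (2). On success, we move to $x'$ and double $s^2$. On failure, we stay at $x$ and multiply $s^2$ by $2^{-1/24}$. This is a success rule from evolution strategies. As in [1], our analysis tracks the mismatch between the actual and the ideal step size.

Let $t_j,s_j$ be the values before step $j$, write $b=b(\alpha)$, and define
$$y_j=\frac{r^2}{t_j^2},\qquad\mu_j=r^2s_j^2,\qquad\Lambda(y)=\frac{1-y}{8000\,d\,(1+r/y)^2},\qquad X_j=\log_2\frac{\mu_j}{\Lambda(y_j)}.$$
Let $\tau$ be the first $j$ with $y_j\ge\alpha^{-2}$. We consider only steps $j<\tau$. A success increases $y_j$ by $\mu_j$. By Lemma 4, it has conditional probability at least $1/12$ whenever $X_j\le1$.

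We have $\mu_0=y_0\ge(150d)^{-2}$ and $1-y_j\ge e^{-b}$. Both $1-y_j$ and $1+r/y_j$ are monotone in $j$. Hence $|X_0|$ and the total variation of $\log_2\Lambda(y_j)$ are $O(b+\ln d)$.

Call a success *long* if $X_j\ge-1$. At most $O(\ln d)$ successes have $\mu_j\ge y_j$, because each of them doubles $y_j\le 1$. Any other long success with $j+1<\tau$ decreases $U(y)=r^2/y+\ln(1-y)$ by at least
$$\mu_j\Big(\frac{r^2}{2y_j^2}+\frac1{1-y_j}\Big)\ge\frac{1+(1-y_j)r^2/(2y_j^2)}{16000\,d\,(1+r/y_j)^2}\ge\frac cd .$$
For the last inequality, note that either $1-y_j\ge\frac12$ or $r/y_j\le\frac12$. Since $-b\le U(y_j)\le t_0^2$, the number of long successes is $O(B)$, where $B=dt_0^2+db+\ln d$.

Let $\xi_j=1$ on success and $\xi_j=-1/24$ on failure, and put
$$\Delta_j=|X_j+\xi_j|-|X_j|-2\cdot\mathbf 1\{\text{step }j\text{ is a long success}\}.$$
Every success gives $\Delta_j\le-1$. A failure gives $\Delta_j\le1/24$, and gives $\Delta_j=-1/24$ if $X_j>1$. The conditional expectation of $\Delta_j$ is therefore always at most $-1/24$.

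On the other hand, $X_{j+1}=X_j+\xi_j+\log_2(\Lambda(y_j)/\Lambda(y_{j+1}))$ for $j+1<\tau$. Telescoping, together with the bounds above, shows that $\sum_{j<\min(i,\tau)}\Delta_j\ge-CB$ for every $i$. Taking expectations and letting $i\to\infty$ gives $\mathbb E\tau\le24CB$. By Markov's inequality, $O(B)$ steps produce an $\alpha$-optimal point with probability at least $0.9$. Later steps can only shorten it.

Finally, $dt_0^2\le3\rho d\le3\,\omega(\rho,d)$ and $\ln d\le d/\alpha^2\le db$. This gives the stated number of queries, with total failure probability at most $1/4$. If $\|x^-\|\le3/4$, we skip Lemma 2(i) and use $dt_0^2\le d$. If we initially had to increase $\kappa$, then $\omega(\rho,d)=O(1)$ and there is no need to skip it. ∎

*Proof of the lower bound in Theorem 2.* Let $\kappa=1$ and $0<\rho\le1/4$, and fix $M\ge6$ with $M>\alpha\rho$. For a unit vector $u$, define
$$\Gamma=\{tu:t\ge1+\rho\},\qquad K=\{y:\|y\|\le M-1,\ \operatorname{dist}(y,\Gamma)\ge2\},$$
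$$N^u=\{x:\operatorname{dist}(x,K)\ge1\}.$$
The set $N^u$ is the exterior of a large ball, together with a rounded finger pointing toward the origin.

*Curvature.* Write $p\in\partial N^u$ as $y+n$, where $y\in K$ is closest to $p$ and $\|n\|=1$. The ball $\mathbb B(y,1)$ misses $N^u$. It remains to show that $z=y+2n$ satisfies $\operatorname{dist}(z,K)\ge2$. By first-order optimality, $n$ is a nonnegative combination of the outward normals of the constraints active at $y$.

If only the first constraint is active, then $\|z\|=M+1$. If only the second is active, then $z\in\Gamma$. The claim holds in both cases.

If both are active, then $y=\beta u+2e$ for a unit vector $e\perp u$ and some $\beta\ge\sqrt{21}$. The vector $n$ is a nonnegative combination of the independent vectors $y$ and $-e$. Thus $z=z_1u+z_2e$ with $z_1\ge\beta$ and $z_2\ge0$. By rotational symmetry, it suffices to consider points $y'=y_1'u+y_2'e\in K$ with $y_2'\ge0$.

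- If $y_2'\ge2$, then $\langle y'-y,y\rangle\le0$ and $\langle y'-y,-e\rangle\le0$. Hence $\langle y'-y,n\rangle\le0$ and $\|y'-z\|\ge2$.
- If $y_2'<2$, then $y_1'<1+\rho$, and $\|y'-z\|\ge\sqrt{21}-5/4>2$.

So $N^u$ defines a classifier in $\mathcal F(1)$. Its boundary is obtained by revolving a simple curve, made of three circular arcs and a segment, with endpoints on the axis. Both classes are therefore connected.

*Hidden direction.* For $\|x\|\le M-2$, we have $x\in N^u$ if and only if $\operatorname{dist}(x,\Gamma)\le1$. Indeed, one implication is the triangle inequality. For the other, a point with $\operatorname{dist}(x,\Gamma)>1$ reaches $K$ by moving less than $1$ directly away from $\Gamma$. In particular, $r=\rho$.

The closed unit neighborhood of $\Gamma$ lies in the cone $\mathcal C_u=\{x:\langle x,u\rangle\ge a_\rho\|x\|\}$. Suppose that $x\notin\mathcal C_u$ and $M-2<\|x\|<M$. Then $\tilde x=x\min(1,(M-1)/\|x\|)$ satisfies $\|x-\tilde x\|<1$ and $\operatorname{dist}(\tilde x,\Gamma)\ge\|\tilde x\|/(1+\rho)\ge2$, so $x\notin N^u$. We conclude that $N^u$ coincides with $\{\|x\|\ge M\}$ outside $\mathcal C_u$ and at the origin.

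*Counting queries.* Draw $u$ uniformly and give the attack $x^-=Me_0$. Fix its random choices and run it against the set $\{\|x\|\ge M\}$. This produces at most $q$ queries and one output, all independent of $u$. Unless one of these points is a nonzero element of $\mathcal C_u$, the run against $N^u$ is identical and its output is not $\alpha$-optimal. Therefore
$$(q+1)\,\mathrm{cap}_d(a_\rho)\ge2/3 .$$
Since $\mathrm{cap}_d(a_\rho)\le1/2$, we get $q\ge1$, and then $q=\Omega(\omega(\rho,d))$ by (1).

Affine classifiers also belong to $\mathcal F(1)$. Together with $q\ge1$, Theorem 1 gives $d\,b(\alpha)=O(q)$. For $\alpha\le\sqrt{d/\ln d}$, we have $\ln(2\alpha)=O(\ln d)=O(d\,b(\alpha))=O(q)$. The second bound of Theorem 1 then gives $\lambda=O(q)$. ∎

### A.3 Proof of Theorem 3 and Corollary 1 (multi-class classifiers)

Let $f\in\mathcal F_L(1)$, with $u$ and $u_k$ as in Lemma 1, and set
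$$H^2=64(\rho d+\ln 2L),\qquad\gamma=2\cdot10^{-8}.$$
We first show how to improve a direction despite the other classes. We use a Monte Carlo estimate of a normal, as in [4, 14], but take it at a random point.

**Lemma 5 (Refinement).** *There is a procedure that takes a unit vector $v$, an angle $\delta\in(0,\pi/2]$ and a number $\ell>0$, makes $O(de^{H^2})$ queries, and returns a unit vector $v'$ with the following property. If $\ell\le r\le(1+4\delta^2)\ell$ and $\delta/2\le\angle(v,u)\le\delta$, then $\angle(v',u)\le(1-\gamma)\delta$ with probability at least $e^{-CH^2}$.*

*Proof.* Write $u_k=\cos\psi_k\,v+\sin\psi_k\,e^k$, with $\psi_k\in[0,\pi]$ and unit vectors $e^k\perp v$. Let $\psi$ and $e$ correspond to $u$.

*Step 1: reduction to halfspaces.* For $z\in v^\perp$, let
$$x(z)=\ell\Big(\cos\delta\;v+\frac{\sin\delta}H\,z\Big),\qquad\chi(z)=\mathbf 1\{x(z)\in N\}.$$
We claim that, for $\|z\|^2\le16d$,
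$$\mathbf 1\{\langle z,e\rangle\ge24H\}\le\chi(z)\le\mathbf 1\Big\{\max_k\langle z,e^k\rangle\ge H/2\Big\}.\tag{7}$$
For such $z$, we have $\|x(z)\|^2-r^2\le16d\,\ell^2\sin^2\delta/H^2\le\frac14\ell\sin^2\delta$. In particular, $\|x(z)\|<1$.

Suppose that $\langle z,e\rangle\ge24H$. We have $\cos\psi\ge\cos\delta$, $\sin\psi\ge\frac12\sin\delta$ and $r\le\ell(1+\pi^2\sin^2\delta)$. Hence
$$\langle x(z),u\rangle\ge\ell(1+11\sin^2\delta)\ge r+\tfrac18\ell\sin^2\delta,$$
and $x(z)$ is fooling by Lemma 1(a). Suppose instead that $\langle z,e^k\rangle<H/2$ for all $k$. By Cauchy–Schwarz,
$$\langle x(z),u_k\rangle\le\ell\sqrt{1-\tfrac34\sin^2\delta}<r-\tfrac14\ell\sin^2\delta$$
for all $k$, and $x(z)$ is not fooling by Lemma 1(b). This proves (7).

*Step 2: finding a unit vector $\hat e\perp v$ with $\langle\hat e,e\rangle\ge10^{-3}$.* Let $c_0$ be a small universal constant. If $H^2>c_0d$, a uniformly random $\hat e$ succeeds with probability at least $e^{-Cd}\ge e^{-CH^2/c_0}$, by Lemma 7. We therefore assume that $H^2\le c_0d$.

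Let $\tilde\chi$ equal $\chi$ when $\|z\|^2\le16d$, and equal the left side of (7) elsewhere. Since $e$ is one of the $e^k$, the function $\tilde\chi$ satisfies (7) everywhere. Let $Z,G,G_1,G_2,\dots$ be independent standard Gaussian vectors in $v^\perp$. Denote by $\Phi$ and $\varphi$ the standard normal distribution function and density, and put
$$F(z)=\mathbb E\,\tilde\chi(z+G),\qquad\Psi=\Phi^{-1}\circ F .$$
By (7), $0<F<1$. By Lemma 8, $\Psi$ is smooth and $1$-Lipschitz.

Decompose $Z=Z'+\zeta e$ with $Z'\perp e$. With probability at least $1-Le^{-H^2/32}\ge1/2$, we have $\langle Z',e^k\rangle\le H/4$ for all $k$. Fix such a $Z'$. By (7), and because $e^{t^2/2}\Phi(-t)$ is decreasing,
$$F(Z')\le L\,\Phi(-H/4)\le Le^{-3H^2/128}\,\Phi(-H/8)\le\Phi(-H/8).$$
Also, $F(Z'+24He)\ge1/2$. The $1$-Lipschitz function $t\mapsto\Psi(Z'+te)$, truncated to the range $[-H/8,0]$, thus rises by $H/8$ over $[0,24H]$. Slopes below $1/384$ contribute at most $H/16$ to this rise. Hence the inequalities
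$$-H/8\le\Psi\le0,\qquad\langle\nabla\Psi,e\rangle\ge1/384\tag{8}$$
hold at $Z'+te$ for a set of $t\in[0,24H]$ of measure at least $H/16\ge1/2$. Since $\zeta$ is independent of $Z'$, they hold at $Z$ with overall probability at least $\varphi(24H)/4$.

Assume (8), and let $\varphi_*=\varphi(\Psi(Z))\ge\varphi(H/8)$. From $\nabla F=\varphi(\Psi)\nabla\Psi$, we get $\|\nabla F(Z)\|\le\varphi_*$ and $\langle\nabla F(Z),e\rangle\ge\varphi_*/384$. Given $Z$, the vector
$$S=\frac1m\sum_{i=1}^mG_i\,\tilde\chi(Z+G_i)$$
has mean $\nabla F(Z)$ and mean squared error at most $d/m$. Take $m=\lceil4\cdot768^2d/\varphi(H/8)^2\rceil=O(de^{H^2/64})$. With conditional probability at least $3/4$, the error is at most $\varphi_*/768$, and then $\langle S,e\rangle/\|S\|\ge1/769$. Altogether, this happens with probability at least $\frac3{16}\varphi(24H)\ge2e^{-300H^2}$.

The procedure computes $S$ with $\chi$ in place of $\tilde\chi$, and sets $\hat e=S/\|S\|$ (arbitrary if $S=0$). The two versions of $S$ differ only if $\|Z+G_i\|^2>16d$ for some $i$. Since $\mathbb E\,e^{\|Z+G_i\|^2/6}\le3^{d/2}$, this has probability at most $me^{-2d}$, which is at most $e^{-300H^2}$ when $c_0$ is small enough. The procedure therefore succeeds with probability at least $e^{-300H^2}$.

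*Step 3: rotation.* Let $\beta=2\cdot10^{-4}$, and return $v'=\cos(\beta\delta)v+\sin(\beta\delta)\hat e$. If Step 2 succeeds, then
$$\langle v',u\rangle\ge\cos\delta-\frac{\beta^2\delta^2}2+\frac{2\beta\delta}\pi\cdot\frac\delta\pi\cdot10^{-3}\ge\cos\delta+\gamma\delta^2\ge\cos((1-\gamma)\delta).\qquad∎$$

Call a list of unit vectors *$\delta$-good* if one of them makes an angle at most $\delta$ with $u$. Repeated refinement makes the list grow. The next lemma cuts it back.

**Lemma 6 (Pruning).** *Suppose that we know $\ell_0$ with $\ell_0\le r\le2\ell_0$, and a $\delta$-good list $V$ with $\delta\le1/2$. With $O(|V|\ln(1/\delta))$ queries, we obtain*

*(i) a fooling point of norm $\bar t\le(1+2\delta^2)r$;*

*(ii) a $17\delta$-good sublist with at most $L$ elements.*

*Proof.* For each $v\in V$, query $3\ell_0v$, and set $t(v)=\infty$ if it is not fooling. Otherwise, bisect $[0,3\ell_0]$ down to length at most $\delta^2\ell_0$, keeping the upper endpoint fooling and the lower one not fooling. Let $t(v)$ be the final upper endpoint, and let $\bar t=\min_vt(v)\ge r$.

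Suppose that $\angle(v,u)\le\delta$. By Lemma 1(a), the point $\theta rv$, with $\theta\ge1$, is fooling if
$$\theta(1-\delta^2/2)-1-(\theta^2-1)/8\ge0 .$$
The left side is concave in $\theta$ and nonnegative at $\theta=1+\delta^2$ and $\theta=3$. It is therefore nonnegative on the interval between them, which contains $3\ell_0/r$. Thus $t(v)\le(1+2\delta^2)r$, proving (i).

Keep the vectors with $t(v)\le(1+2\delta^2)\bar t$. The remaining list is still $\delta$-good. For each of its elements, $\theta=t(v)/r$ lies in $[1,1+5\delta^2]\subseteq[1,9/4]$. Lemma 1(b) provides $k$ with
$$\theta\langle v,u_k\rangle\ge1-(\theta^2-1)/4\ge2-\theta .$$
Hence $\langle v,u_k\rangle\ge1-10\delta^2$, and $\angle(v,u_k)\le\frac\pi2\sqrt{20}\,\delta\le8\delta$. Now greedily choose a maximal sublist whose pairwise angles exceed $16\delta$. It has at most one element for each $k$, and it is $17\delta$-good by maximality. ∎

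*Proof of Theorem 3.* Suppose first that $\ell_0$ is known as in Lemma 6. Let $\eta\in(0,1/10]$.

A *round* turns a $\delta$-good list into a $(1-\gamma)\delta$-good one. If $\delta>1/2$, set $\ell=\ell_0$. Otherwise, apply Lemma 6(i) and set $\ell=\bar t/(1+2\delta^2)$. In both cases, $\ell\le r\le(1+4\delta^2)\ell$. For each element of the list, append the outputs of $R=\lceil e^{CH^2}\ln(1/\eta)\rceil$ independent runs of Lemma 5. If the list was already $\delta/2$-good, there is nothing to prove. Otherwise Lemma 5 applies, and the round fails with probability at most $\eta$.

Let $n_0$ be a universal integer with $(1-\gamma)^{n_0}\le1/34$. An *epoch* consists of $n_0$ rounds, followed by Lemma 6(ii) with parameter $\delta/34$. It turns a $\delta$-good list of size at most $L$ into a $\delta/2$-good list of size at most $L$.

Start from the $\pi/2$-good list $\{e_0,-e_0\}$. After $J=O(\ln(2/\varepsilon))$ epochs, we have $\delta\le\sqrt\varepsilon/2$, and Lemma 6(i) returns a $(1+\varepsilon)$-optimal point. With $\eta=1/(10n_0J)$, all rounds succeed with probability at least $0.9$.

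As $n_0$ is a constant, every list has size at most $L(1+R)^{n_0}\le Le^{CH^2}J$. Each element costs $O(de^{H^2})$ queries to create, and $O(J)$ queries per bisection. The total over all epochs is at most $dLe^{CH^2}J^3$.

To remove the assumption on $\ell_0$, apply Lemma 2. With probability at least $0.85$, it gives $t_0\in[r,150\,dr]$. Run the attack for each $\ell_0=2^{-i}t_0$ with $0\le i\le\lceil\log_2(150d)\rceil$, and return the shortest fooling point found. Abandon a run if $\bar t=\infty$ or if a pruned list has more than $L$ elements, so that every run obeys the bound above. One of the guesses is valid, so the overall success probability is at least $3/4$. Substituting the value of $H^2$ completes the proof. ∎

*Proof of Corollary 1.* If $\rho=O(\ln d/d)$, then $\rho\le1/4$ for large $d$ and $e^{C\rho d}$ is polynomial in $d$. Theorem 3 then applies to both families.

Otherwise, let $\rho'=\min(\rho,1/4)$. Both families contain $\mathcal F(\rho'/r_+)$. By Theorem 2, they require $\Omega((1+\rho')^d)$ queries for every $\alpha$. Since $\rho'd/\ln d$ is unbounded, this exceeds every polynomial along a subsequence.

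In [12], the initial upper bound on $r$ is taken to be $\|x^-\|$. This does not affect the conclusion: for $\alpha\le2$, the hard instances along this subsequence can be taken with $\|x^-\|/r=6/\rho'=O(d)$. ∎

### A.4 Useful results

**Lemma 7.** *For $n\ge2$ and $0\le a<1$,*
$$\mathrm{cap}_n(a)=\Theta\Big(\frac{(1-a^2)^{(n-1)/2}}{1+a\sqrt n}\Big),\qquad\mathrm{cap}_n(a)\le\tfrac12(1-a^2)^{(n-1)/2},\qquad\mathrm{cap}_n\Big(\frac1{2\sqrt n}\Big)\ge\frac1{12}.$$

*Proof.* The first estimate is the standard bound on spherical caps [3, Lemma 2.1]; for $n=2$, it follows directly from $\mathrm{cap}_2(a)=\arccos(a)/\pi$.

For the second, write $a=\cos\theta$, so that the measure of the cap is proportional to $\int_0^\theta\sin^{n-2}\phi\,d\phi$. The substitution $\sin\phi=\sin\theta\sin\psi$ bounds this integral by $\sin^{n-1}\theta\int_0^{\pi/2}\sin^{n-2}\psi\,d\psi$.

For the third, we have $\mathbb Eg_1^2=1/n$ and $\mathbb Eg_1^4\le3/n^2$. The Paley–Zygmund inequality gives $\mathbb P(g_1^2\ge1/(4n))\ge3/16$, and we conclude by symmetry. ∎

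**Lemma 8 ([15, Lemma 2]).** *Let $\chi:\mathbb R^n\to[0,1]$ be measurable, and let $F(z)=\mathbb E\chi(z+G)$ for a standard Gaussian vector $G$. If $0<F<1$, then the smooth function $\Phi^{-1}\circ F$ is $1$-Lipschitz.*
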